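# A SHORT PROOF OF ROBUST CONVERGENCE FOR THE BUCKETED MEDIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bucketed median of Liu et al. (2021) is a private aggregation rule for federated learning that tolerates a minority of faulty clients. Its convergence proof shows that the updates of all accurate clients stay inside an adaptive bucket range. We give a shorter proof that lets them overflow. The aggregation error is at most the larger of a fixed tolerance and the overflow of the true gradient step, and that overflow is at most the previous round's error. This yields the original convergence inequality with the same constants and two fewer hypotheses. The success probability printed in the original theorem is false, so we replace it with a binomial tail that we prove optimal. We also resolve a factor-of-two mismatch between the original analysis and its pseudocode.

## 1 INTRODUCTION

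Federated learning (McMahan et al., 2017) trains a model on data held by many clients. Aggregating their updates by a coordinate-wise median limits the damage that faulty clients can do (Yin et al., 2018), but exact medians are costly under secure computation. Liu et al. (2021) therefore round each update to a bucket and take the median bucket, resizing the buckets after every round. Their main result, Theorem 6.2, bounds the smallest gradient norm that this method reaches on a smooth, possibly non-convex loss.

The obstacle to proving it is overflow: an update outside the bucket range can suffer an arbitrarily large rounding error. The original proof pads the range and follows the accurate clients through time to show that none of them overflows.

Our contribution is **a proof that tracks only the aggregation error**. It has the following properties:

- **Simplicity.** It consists of a scalar rounding estimate, a one-line recursion, and the usual descent step. Appendix A contains all of it and uses no cited result.
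- **Weaker hypotheses.** We obtain the same inequality on the same event. The lower bounds on the padding $p_1$ and on the accuracy level $\epsilon$ are not needed.
- **Optimal probability.** The theorem cannot be proved exactly as printed, because its probability bound has counterexamples. We prove it with the best possible probability.

## 2 Related Work

Yin et al. (2018) analyze gradient descent with the exact coordinate-wise median, including non-convex losses, by treating the median as an inexact gradient. Liu et al. (2021) extend this approach to a bucketed median, an idea they attribute to Corrigan-Gibbs & Boneh (2017). Theirs is the closest work and the only earlier proof of this theorem that we know.

Adaptive ranges are common in quantized optimization. Pu et al. (2015) give conditions under which transmitted values stay inside shrinking quantization intervals, and Magnússon et al. (2019) shrink the grid while preserving linear convergence. In Byzantine-robust learning, Malinovsky et al. (2023) clip gradient differences at a level proportional to the last step. These works study other algorithms.

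Our proof reuses three ideas. That an accurate majority traps the median is the classical median-of-means argument (Nemirovski & Yudin, 1983). The inexact descent step is standard. The good event, and the use of smoothness to compare a gradient with the preceding step, come from Liu et al. What we add is the maximum in Theorem 6.1 and the error recursion it permits. We do not revisit the security analysis.

## 3 Preliminaries

**Federated Learning.** Write $[n]=\{1,\dots,n\}$, and let $\boldsymbol v(k)$ be the $k$-th coordinate of $\boldsymbol v\in\mathbb R^d$. A sample $\xi\sim\mathcal D$ has loss $f(\cdot\,;\xi)\ge0$, and the population loss $F=\mathbb E f(\cdot\,;\xi)$ is differentiable. Each normal client $i$ independently draws $N$ i.i.d. samples and forms $\hat F_i=\frac1N\sum_{j}f(\cdot\,;\xi_{i,j})$. As in Liu et al., the iterates are assumed to lie in a convex set $\mathcal W$.

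**Bucketed Median.** Let $B>0$ and let $2b$ be a positive integer. Split $(-B,B)$ into $2b$ equal buckets. The rounding map $Q$ sends each bucket to its midpoint, $[B,\infty)$ to $B$, and $(-\infty,-B]$ to $-B$. Thus

$$|Q(z)-z|\le \frac{B}{2b}\quad\text{if }|z|\le B,\qquad Q(z)=\operatorname{sign}(z)B\quad\text{if }|z|>B. \tag{1}$$

The $k$-th coordinate of $\mathrm{BucketMed}(\{\boldsymbol v_i\}_{i\in[n]};B,b)$ is the median of the numbers $Q(\boldsymbol v_i(k))$. We take the median to be the $\lceil n/2\rceil$-th largest value, which agrees with the original protocol. Given reports $\boldsymbol v_{i,t}$ and constants $p_0,p_1,\eta>0$, training starts from $\boldsymbol w_0$ and $B_0=p_0$ and iterates

$$\boldsymbol g_t=\mathrm{BucketMed}(\{\boldsymbol v_{i,t}\}_{i\in[n]};B_t,b),\qquad \boldsymbol w_{t+1}=\boldsymbol w_t-\boldsymbol g_t,\qquad B_{t+1}=\eta\|\boldsymbol g_t\|_1+p_1. \tag{2}$$

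**Normalization.** Liu et al. use two conventions. Their proofs (Lemma E.3 and Claim 1) use the range $[-B,B]$ and rounding error $B/(2b)$, and so do we. Their Algorithm 3 instead has $b-2$ inner buckets in $[-B/2,B/2]$, which we call the *pseudocode convention*. Our aggregator is theirs with range parameter $2B$ and $2b+2$ buckets. Section 7.2 shows that their theorem fails under the pseudocode convention.

## 4 Problem Description

In this section, we give the assumptions and recall the original claim and its proof.

### 4.1 Failure Model

There are $n_1$ normal and $n_2$ faulty clients, with $n=n_1+n_2$ and $\alpha=n_2/n<1/2$. A normal client $i\in[n_1]$ reports $\boldsymbol v_{i,t}=\mu\nabla\hat F_i(\boldsymbol w_t)$, where $\mu$ is the step size. Faulty clients report arbitrary vectors, which may depend on all the data and the whole history.

**Assumption 1** (Smoothness). *For some $\beta>0$ and all $\boldsymbol w,\boldsymbol w'\in\mathcal W$,*
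$$\|\nabla F(\boldsymbol w)-\nabla F(\boldsymbol w')\|_\infty\le\beta\|\boldsymbol w-\boldsymbol w'\|_1 .$$

Given $\epsilon>0$, call a normal client *accurate* if $\sup_{\boldsymbol w\in\mathcal W}\|\nabla\hat F_i(\boldsymbol w)-\nabla F(\boldsymbol w)\|_\infty\le\epsilon$. Let $\delta_{N,\epsilon}$ be the probability that it is not accurate.

**Assumption 2** (Consistency). *$\nabla F=\mathbb E\nabla f(\cdot\,;\xi)$, and $\delta_{N,\epsilon}\to0$ as $N\to\infty$ for each $\epsilon>0$.*

### 4.2 Baseline Statement and Proof

Theorem 6.2 of Liu et al. takes both assumptions, numbers $\epsilon,\epsilon'>0$, and the conditions

$$\mu=\frac1{d\beta},\quad \eta\ge1+\beta\mu,\quad \sup_tB_t\le B,\quad b\ge\frac{dB\beta}{2\epsilon'},\quad p_0\ge\max_{i\in[n_1]}\mu\|\nabla\hat F_i(\boldsymbol w_0)\|_\infty, \tag{3}$$

$$p_1\ge2\mu\epsilon+\frac B{2b},\qquad \epsilon>\inf\Big\{s:\delta_{N,s}\le\frac{1-2\alpha}{2(1-\alpha)}\Big\}. \tag{4}$$

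It asserts that, with probability at least $1-(\delta_{N,\epsilon})^{\frac n2(1-2\alpha)}$,

$$\min_{0\le t\le T}\frac1d\|\nabla F(\boldsymbol w_t)\|_2^2\le\frac{2\beta F(\boldsymbol w_0)}{T+1}+(\epsilon+\epsilon')^2. \tag{5}$$

(Their statement twice writes $m$ for the dimension $d$.)

**Complexity.** The original proof runs a joint induction on the size of each accurate client's update and on the aggregation error. The inductive step splits a client's gradient into four terms. To bound one of them, it replaces the remaining reports by in-range surrogates, compares the bucketed median with an exact median by a perturbation lemma, and then bounds that exact median. The padding in (4) absorbs the resulting errors.

The probability comes from a Chernoff bound. That step, in their Theorem D.1, treats $q\log q+(1-q)\log(1-q)$ as nonnegative, although it is negative on $(0,1)$.

## 5 Error Based Analysis

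**Summary of the key idea.** When a report overflows, rounding pulls it back to the boundary. If the true step is inside the range, this can only bring the report closer to it. If the true step lies beyond that boundary, the error is exactly its overflow. So overflow never adds to the other errors, and only the larger of the two matters.

Let $\boldsymbol x_t=\mu\nabla F(\boldsymbol w_t)$ be the true step, let $e_t=\|\boldsymbol g_t-\boldsymbol x_t\|_\infty$, and let $r=\mu(\epsilon+\epsilon')$. With an accurate majority, we will have

$$e_t\le\max\{r,\ \|\boldsymbol x_t\|_\infty-B_t\},\qquad \|\boldsymbol x_{t+1}\|_\infty-B_{t+1}\le e_t .$$

The first inequality is the observation above, and the second is smoothness. Together they give $e_{t+1}\le\max\{r,e_t\}$. No client has to be followed from round to round, and no padding, surrogate reports or comparison with an exact median are needed.

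## 6 Theoretical Guarantees

Both results of this section are proved in Appendix A. The first concerns a single round and places no restriction on the range.

**Theorem 6.1** (Robustness). *Suppose more than $n/2$ of the vectors $\boldsymbol v_1,\dots,\boldsymbol v_n$ satisfy $\|\boldsymbol v_i-\boldsymbol x\|_\infty\le\rho$. Then*

$$\|\mathrm{BucketMed}(\{\boldsymbol v_i\};B,b)-\boldsymbol x\|_\infty\le\max\Big\{\rho+\frac B{2b},\ \|\boldsymbol x\|_\infty-B\Big\}.$$

If even one vector of this majority lies in the range, the second term is at most $\rho$. Taking $\rho=\mu\epsilon$ then recovers the error bound in Theorem 6.1 of Liu et al.

For the main result, define
$$h=\Big\lceil\frac{n_1-n_2}2\Big\rceil=\Big\lceil\frac n2(1-2\alpha)\Big\rceil,\qquad \pi=\Pr\{\mathrm{Bin}(n_1,\delta_{N,\epsilon})\ge h\}.$$

**Theorem 6.2** (Robust Convergence). *Let $\epsilon,\epsilon'>0$, and suppose Assumption 1 and (3) hold. With probability at least $1-\pi$, whatever the faulty clients report, every $T\ge0$ satisfies*

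$$\frac1{T+1}\sum_{t=0}^T\frac1d\|\nabla F(\boldsymbol w_t)\|_2^2\le\frac{2\beta F(\boldsymbol w_0)}{T+1}+(\epsilon+\epsilon')^2 .$$

*In particular, (5) holds.*

Neither condition in (4) is required. The padding may even vary between rounds, as in the schedule $p_1/t$ that Liu et al. implement but do not analyze.

A union bound gives $\pi\le\binom{n_1}h(\delta_{N,\epsilon})^h$, so $\pi\to0$ as $N\to\infty$ under Assumption 2. For odd $n$ we have $h=\frac n2(1-2\alpha)+\frac12$, and the printed probability is recovered once $\delta_{N,\epsilon}\le\binom{n_1}h^{-2}$.

## 7 Sharpness Results

This section justifies our probability and our normalization. Its proofs are in Appendix B and play no part in proving Theorem 6.2.

### 7.1 Success Probability

**Proposition 7.1.** *Let $n_1>n_2\ge0$ and $0<\delta<1/2$, with $\delta\le\frac{1-2\alpha}{2(1-\alpha)}$. Under either convention, some instance satisfies Assumptions 1 and 2, (3), (4) and $\delta_{N,\epsilon}=\delta$, and with probability at least $\pi$ violates (5) for all large $T$.*

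Hence $\pi$ cannot be lowered. For $n_1=50$, $n_2=49$ and $\delta=0.01$, the printed theorem allows a failure probability of $0.1$, whereas $\pi=1-0.99^{50}>0.39$.

### 7.2 Bucket Range

**Proposition 7.2.** *Under the pseudocode convention, for each $1<\eta<2$ there is a deterministic instance without faulty clients that satisfies Assumptions 1 and 2, (3) and (4), but violates (5).*

Algorithm 3 of Liu et al. uses the multiplier $2$. In our convention this is $\eta=1$, just below what (3) allows. An additional argument covers this borderline value too.

**Proposition 7.3.** *In Theorem 6.2, replace $\eta\ge1+\beta\mu$ by $\eta\ge1$ and $p_1\ge\mu\epsilon+B/(2b)$. Then (5) still holds for every $T$ with probability at least $1-\pi$.*

## 8 Conclusion

Convergence of the bucketed median does not require client updates to stay in range. It is enough that the aggregation error obeys $e_{t+1}\le\max\{r,e_t\}$. This shortens the proof, removes the padding condition, and gives the inequality of Liu et al. with the optimal success probability.

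# A Complete Robustness and Convergence Proofs

*Proof of Theorem 6.1.* Let $M$ be the claimed bound. Fix a coordinate $k$, and let $z=\boldsymbol v_i(k)$ for a vector in the majority. We apply (1).

- If $|z|\le B$, then $|Q(z)-\boldsymbol x(k)|\le B/(2b)+\rho\le M$.
- If $z>B$, then $Q(z)=B$ and $-M\le B-\boldsymbol x(k)\le z-\boldsymbol x(k)\le\rho\le M$. The case $z<-B$ is symmetric.

So more than half of the rounded values lie in $[\boldsymbol x(k)-M,\boldsymbol x(k)+M]$. The median lies there too, since otherwise at least half of the values would lie outside. $\square$

*Proof of Theorem 6.2.* The number $Z$ of inaccurate normal clients has law $\mathrm{Bin}(n_1,\delta_{N,\epsilon})$, and $n_1-Z>n/2$ exactly when $Z<h$. Thus, with probability $1-\pi$, more than half of all clients are accurate. The rest of the proof is deterministic on this event.

Put $\boldsymbol x_t=\mu\nabla F(\boldsymbol w_t)$, $e_t=\|\boldsymbol g_t-\boldsymbol x_t\|_\infty$ and $r=\mu(\epsilon+\epsilon')$.

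**Error.** By (3), $B_t/(2b)\le\mu\epsilon'$. Theorem 6.1 with $\rho=\mu\epsilon$ therefore gives

$$e_t\le\max\{r,\ \|\boldsymbol x_t\|_\infty-B_t\}.$$

Comparing with any accurate client gives $\|\boldsymbol x_0\|_\infty\le p_0+\mu\epsilon$, so $e_0\le r$. By Assumption 1 and $\eta\ge1+\beta\mu$,

$$\|\boldsymbol x_{t+1}\|_\infty\le\|\boldsymbol x_t\|_\infty+\beta\mu\|\boldsymbol g_t\|_1\le e_t+(1+\beta\mu)\|\boldsymbol g_t\|_1\le e_t+B_{t+1}.$$

Hence $e_{t+1}\le\max\{r,e_t\}$, and so $e_t\le r$ for all $t$.

**Descent.** Integrating Assumption 1 along the segment from $\boldsymbol w_t$ to $\boldsymbol w_{t+1}$ gives
$$F(\boldsymbol w_{t+1})\le F(\boldsymbol w_t)-\langle\nabla F(\boldsymbol w_t),\boldsymbol g_t\rangle+\frac\beta2\|\boldsymbol g_t\|_1^2 .$$
Since $\beta\mu\|\boldsymbol g_t\|_1^2=\|\boldsymbol g_t\|_1^2/d\le\|\boldsymbol g_t\|_2^2$, it follows that

$$2\mu\big(F(\boldsymbol w_t)-F(\boldsymbol w_{t+1})\big)\ge2\langle\boldsymbol x_t,\boldsymbol g_t\rangle-\|\boldsymbol g_t\|_2^2=\|\boldsymbol x_t\|_2^2-\|\boldsymbol x_t-\boldsymbol g_t\|_2^2 . \tag{6}$$

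The right side is at least $\|\boldsymbol x_t\|_2^2-dr^2$. Sum over $0\le t\le T$, use $F\ge0$, and divide by $d\mu^2(T+1)$. As $1/(d\mu)=\beta$, this is the claimed inequality. $\square$

# B Proofs of the Sharpness Results

*Proof of Proposition 7.1.* Take $d=N=1$, $\mathcal W=\mathbb R$, $w_0=0$, and
$$f(w;\xi)=\tfrac12(w-1+\xi)^2,\qquad \xi\sim\mathrm{Bernoulli}(\delta).$$
Then $F'(w)=w-1+\delta$ and $\beta=\mu=1$. Assumption 2 follows from the weak law of large numbers. Set
$$\epsilon=\tfrac12,\qquad \epsilon'=\tfrac13(\tfrac12-\delta),\qquad \eta=p_0=p_1=2,\qquad B=5,$$
and choose an integer $b>2$ with $5/(2(b-2))\le\epsilon'$.

A client's gradient error is $|\xi-\delta|$, so $\delta_{1,s}=\delta$ for $\delta\le s<1-\delta$. Conditions (3) and (4) follow, apart from $B_t\le5$, which we check below.

Normal clients report $w_t$ if $\xi=1$ and $w_t-1$ if $\xi=0$. Let all faulty clients report $w_t$, and let $Z$ count the normal clients with $\xi=1$. Since $Q$ is nondecreasing and $n_2+h=\lceil n/2\rceil$, we have $g_t=Q(w_t-c)$, where $c=0$ if $Z\ge h$ and $c=1$ otherwise.

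Suppose $|w_t-c|\le1$ and $2\le B_t\le5$, as holds at $t=0$. Then $w_t-c$ is in range under either convention, so $|w_{t+1}-c|\le\epsilon'$ and $2\le B_{t+1}\le2(1+\epsilon')+2\le5$. By induction these bounds hold in every round.

The event $Z\ge h$ has probability $\pi$. On it, $|w_t|\le\epsilon'$ for all $t$, and hence $|F'(w_t)|\ge1-\delta-\epsilon'=\epsilon+2\epsilon'$. This contradicts (5) for large $T$. $\square$

*Proof of Proposition 7.2.* Put $\gamma=2-\eta$ and take $d\ge\max\{8/\gamma,1/(\eta-1)\}$. Use a single client with $f=F=\frac12\boldsymbol w(1)^2$ on $\mathbb R^d$, starting from $\boldsymbol w_0=(1,0,\dots,0)$. Then $\beta=1$ and $\mu=1/d$.

Choose $\epsilon=\epsilon'\le\gamma/128$ with $4\epsilon^2<1/(8d)$, and an odd $b\ge2+1/\epsilon$. Set $p_0=B=2/d$, $p_1=4\epsilon/d$ and $T=8d-1$.

Because $b$ is odd, $Q(0)=0$, so only the first coordinate moves. It moves by at most $B_t/2$ in round $t$, which gives $B_{t+1}\le(\eta/2)B_t+p_1$. By induction, $B_t\le B$ and $B_t\le(\eta/2)^tp_0+2p_1/\gamma$. In particular, (3) and (4) hold.

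The total distance moved by time $T$ is at most $(p_0+Tp_1)/\gamma\le1/2$. The left side of (5) is therefore at least $1/(4d)$, while the right side is $1/(8d)+4\epsilon^2<1/(4d)$. $\square$

*Proof of Proposition 7.3.* Work on the event that a majority is accurate, and now put $r=\mu\epsilon+B/(2b)\le\mu(\epsilon+\epsilon')$. Let $\boldsymbol y_t$ be $\boldsymbol x_t$ with each coordinate clipped to $[-B_t-r,B_t+r]$.

In an unclipped coordinate, Theorem 6.1 in dimension one gives $|\boldsymbol g_t(k)-\boldsymbol y_t(k)|\le r$. In a clipped coordinate, all accurate clients overflow on the same side, so $\boldsymbol g_t(k)=\operatorname{sign}(\boldsymbol x_t(k))B_t$. Therefore
$$\|\boldsymbol g_t-\boldsymbol y_t\|_\infty\le r,\qquad \langle\boldsymbol x_t,\boldsymbol g_t\rangle\ge\langle\boldsymbol y_t,\boldsymbol g_t\rangle .$$
The right side of (6) is thus at least $\|\boldsymbol y_t\|_2^2-dr^2$. Summing proves (5) with $\boldsymbol y_t/\mu$ in place of $\nabla F(\boldsymbol w_t)$.

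It remains to show that $\boldsymbol y_t=\boldsymbol x_t$ at an index $t\le T$ minimizing $\|\boldsymbol y_t\|_2$. If $t=0$, this follows from $\|\boldsymbol x_0\|_\infty\le p_0+\mu\epsilon$. Suppose instead that $t\ge1$ and that coordinate $j$ is clipped. Write $s=\|\boldsymbol g_{t-1}\|_1$ and $a=|\boldsymbol g_{t-1}(j)|\le s$. Since $B_t\ge s+r$,
$$\boldsymbol y_t(j)^2-\boldsymbol y_{t-1}(j)^2\ge(s+2r)^2-(a+r)^2>s(s-a)+2rs .$$

For $k\ne j$, smoothness gives $|\boldsymbol x_t(k)|\ge|\boldsymbol y_{t-1}(k)|-s/d$. Also $B_t+r\ge s+r\ge|\boldsymbol y_{t-1}(k)|$. Hence $|\boldsymbol y_t(k)|\ge|\boldsymbol y_{t-1}(k)|-s/d$. Using $v^2-u^2\le2v(v-u)$ on the absolute values, we get
$$\sum_{k\ne j}\big(\boldsymbol y_{t-1}(k)^2-\boldsymbol y_t(k)^2\big)\le\frac{2s}d\sum_{k\ne j}|\boldsymbol y_{t-1}(k)|\le\frac{2s}d(s-a+dr)\le s(s-a)+2rs .$$
The last step holds because either $d\ge2$, or $d=1$ and $s=a$. The two estimates give $\|\boldsymbol y_t\|_2>\|\boldsymbol y_{t-1}\|_2$, contradicting minimality. $\square$
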